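# THE PRODUCT PARTITION POSTERIOR NEAR A WEAK CHANGE POINT

Claude

*Autonomous unpublished manuscript*

We find the limiting posterior distribution near a small change in a product partition model. The observations are independent and come from an exponential family. The block parameter has a fixed, positive, continuous prior density with finite mean Kullback–Leibler divergence, and the partition has a fixed stationary prior with tail power below $-2$. The change carries information $1/N\to0$ per observation. On each side of it the parameter is constant for at least $n^c$ observations, and for many more than $N\log n$; elsewhere it may vary freely in a compact set. The posterior represents the change by one tight cluster of change points. The position of the cluster has, asymptotically, the posterior distribution obtained by knowing both parameter values and that there is just one change, so credible intervals have correct frequentist coverage. The number of surplus change points in the cluster is asymptotically uniform between $0$ and $(\log N)/h$, where $h$ is a relative entropy. Multiplying the cohesions by $\lambda<1$ makes the surplus geometric. Multiplying them by $\lambda$ slightly above 1 can destroy the limit for the position.

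## 1. Introduction.

A product partition model for $X_1,\dots,X_n$ cuts the indices into blocks $(i,j]=\{i+1,\dots,j\}$, draws a parameter for each block independently from a density $\pi$, and samples the observations independently given the parameters. The partition $\rho$ has prior probability

$$p(\rho)\propto\prod_{(i,j]\in\rho}\lambda p_{ij}.$$

Let $g$ be a distribution on the positive integers with mean $G_0$, and let $G(j)=\sum_{i\ge j}g(i)$. For $0<i<j<n$ we take

$$p_{ij}=g(j-i),\qquad p_{0j}=G(j)/G_0,\qquad p_{in}=G(n-i),\qquad p_{0n}=\sum_{r\ge n}G(r)/G_0 .$$

When $\lambda=1$ the change points form a stationary renewal process. This is the model of Barry and Hartigan (1992). Renewal priors also underlie the algorithms of Yao (1984), Fearnhead (2006) and Adams and MacKay (2007).

Barry and Hartigan showed that when $g$ has a polynomial tail and $\pi$ is diffuse enough, the posterior approximately recovers a partition with at most one change. They expected the same for any number of changes, and suggested that diffuseness might be unnecessary. In simulations they found that the posterior overestimates the number of changes, and they asked whether cohesions unfavorable to short blocks would correct this. A user of the model needs to know how large the error in the number is, and whether it spoils the probability statements about location.

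We answer both questions for changes whose size tends to zero, under conditions (a)–(c) of Section 2. These require an exponential family, a tail power below $-2$, and long constant stretches on both sides of the change. They do not require $\pi$ to be diffuse, and they allow any number of other changes.

Let $1/N$ be the information per observation in the change. For $\lambda=1$, the posterior number of surplus change points at the change is asymptotically

$$U\,\frac{\log N}{h},\qquad U\text{ uniform on }(0,1).$$

Thus the overestimate grows without bound, whatever $g$ does to short blocks. But the surplus points all fall in one cluster, much shorter than the scale $N$ on which the change can be located, and the position of the cluster is correctly calibrated.

In outline, the reason is as follows. Inserting $b$ short blocks at a change point multiplies the posterior weight by a likelihood ratio with mean one. That mean is carried by rare stretches of data on which the ratio is about $e^{hb}$. The change point can move over about $N$ positions, and so can find such stretches when $e^{hb}<N$. Every $b<(\log N)/h$ therefore receives the same weight, and larger $b$ receive almost none. The ratios are just barely integrable enough to average out over position. Section 7 shows that this averaging can fail when $\lambda$ is slightly greater than 1.

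## 2. Weak changes.

We make the following assumptions.

(a) The densities $f(x|\theta)=\exp\{\theta\cdot x-\psi(\theta)\}$ form a minimal exponential family on $\mathbb R^d$ with open natural parameter space $\Theta$. Let $D(\theta,\xi)$ be the Kullback–Leibler divergence of $f(\cdot|\theta)$ from $f(\cdot|\xi)$. The density $\pi$ is continuous and positive on $\Theta$, and $\int D(\theta,\theta_0)\pi(\theta)\,d\theta<\infty$ for each $\theta_0$.

(b) The distribution $g$ has *tail power* $k<-2$: $g(j)j^{-k}$ has a finite positive limit. It may vanish at finitely many $j$. None of $g,\pi,\lambda$ depends on $n$.

(c) The $X_i$ are independent with densities $f(\cdot|\theta_i)$, where the $\theta_i$ may depend on $n$ and lie in a fixed compact subset of $\Theta$. Within the sample,

$$\theta_i=\theta_-\ \text{ on }(t-\ell_-,t],\qquad \theta_i=\theta_+\ \text{ on }(t,t+\ell_+],$$

where $\theta_-\ne\theta_+$ both converge to $\theta_0$. With $\Delta=\theta_+-\theta_-$ and $N=1/(\Delta'\psi''(\theta_0)\Delta)$,

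$$\ell_\pm\ge n^{c}\ \text{ for some fixed }c>0,\qquad \ell_\pm/(N\log n)\to\infty .$$

The *window* is $(t-\ell_-/2,\,t+\ell_+/2]$. We write $P$ for probability and expectation under (c). An event is *negligible* if its posterior probability tends to zero in $P$-probability. Constants $C,c$ may change from line to line, and we ignore the rounding of interval endpoints.

For an interval $B$ set

$$L(\xi;B)=\prod_{i\in B}\frac{f(X_i|\xi)}{f(X_i|\theta_i)},\qquad W(B)=\int L(\xi;B)\pi(\xi)\,d\xi,\qquad S(B)=\sum_{i\in B}(X_i-PX_i).$$

The posterior probability of $\rho$ is proportional to $\prod\lambda p_{ij}W(i,j]$. Summing $g$ over endpoints outside the sample reproduces the end factors, up to the constant $G_0$. So we may also let the first block start at any integer $\le0$ and the last end at any integer $\ge n$, and give every block the cohesion $\lambda g(\text{length})$.

Let $Z^b_{uv}$ be the sum of $\prod g(|B|)W(B)$ over partitions of $(u,v]$ into $b$ blocks, with $Z^0_{uv}=1\{u=v\}$, and let $Z_{uv}=\sum_b\lambda^bZ^b_{uv}$. Then $PZ^b_{uv}=g^{*b}(v-u)$.

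Someone who knows $\theta_-$ and $\theta_+$, and knows that the window contains one change, has likelihood

$$\Lambda(u)=L(\theta_-;(t,u])\quad(u\ge t),\qquad \Lambda(u)=L(\theta_+;(u,t])\quad(u<t).$$

Let $F(s)=\sum_{u\le s}\Lambda(u)/\sum_u\Lambda(u)$, with $u$ running over the window. We call $F$ the *ideal posterior*. By Donsker's theorem,

$$\log\Lambda(t+sN)\Rightarrow \mathcal B(s)-|s|/2 \tag{1}$$

uniformly on bounded sets of $s$, where $\mathcal B$ is two-sided Brownian motion.

We use four standard facts [see Brown (1986) for background]. First, if $\theta_i=\theta$ on $B$, then

$$\log L(\xi;B)=(\xi-\theta)\cdot S(B)-|B|D(\theta,\xi). \tag{2}$$

Second, for $\theta$ in a compact set, $D(\theta,\xi)$ is of order $|\xi-\theta|^2$ near $\theta$, and by convexity is at least $c\min(|\xi-\theta|,|\xi-\theta|^2)$ everywhere. So for each $\varepsilon>0$ and all $\xi$,

$$|(\xi-\theta)\cdot s|\le\varepsilon jD(\theta,\xi)+C_\varepsilon|s|^2/j\qquad\text{whenever }|s|\le c_\varepsilon j. \tag{3}$$

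Third, if the average of the $X_i$ over $B$ lies in a fixed compact subset of the open convex set $\psi'(\Theta)$, Laplace's method gives

$$c|B|^{-d/2}\le W(B)\big/\sup_\xi L(\xi;B)\le C|B|^{-d/2}. \tag{4}$$

Fourth, by the maximal form of Bernstein's inequality, with $B'$ running over the initial and final segments of $B$,

$$P\{\max|S(B')|>x\}\le C\exp\{-c\min(x^2/|B|,\,x)\}. \tag{5}$$

In particular, with probability $1-O(n^{-2})$, every interval with $|B|\ge\log n$ has $|S(B)|^2\le C|B|\log n$. On this event (4) holds for all intervals with $|B|\ge A_0\log n$, for a suitable constant $A_0$.

The limit (1) is classical when the number of changes is known; see Ibragimov and Has'minskii (1981), Yao (1987) and Bai and Perron (1998). Siegmund (1988) studies confidence sets for one change, and Grønneberg, Hermansen and Hjort (2026) obtain posterior limits in jump regression. When the number is unknown, Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) show that the optimal localization error for a normal mean is of order $N$, under a logarithmic signal condition and in the presence of undetectable changes. Consistency and rates for Bayesian methods are given by Lian (2010), Martin and Shen (2017), Guha and Datta (2021) and Berlind, Cappello and Madrid Padilla (2025). We know of no earlier limit law for a weak change under a fixed renewal prior.

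## 3. Some examples.

EXAMPLE 1 (Normals). Let $X_i$ be normal with known variance $\sigma^2$, and let the block means have prior $N(\mu_0,\sigma_0^2)$. Condition (a) holds for every $\sigma_0>0$. A shift of size $\delta$ has $N=\sigma^2/\delta^2$.

EXAMPLE 2 (Binomials). For 0–1 observations with any beta prior, (a) holds because $D(\cdot,\theta_0)$ is bounded. Multinomial observations with a Dirichlet prior are the same.

EXAMPLE 3 (Means and variances). Let each block have its own normal mean and variance, with a normal–inverse gamma prior under which the variance has finite expectation. Then (a) holds with $d=2$.

In each case we may use Barry and Hartigan's $g(j)=4/\{j(j+1)(j+2)\}$, or the same distribution conditioned to exceed any fixed minimum length.

## 4. Clusters of short blocks.

Let $Q$ be the distribution of an infinite sequence generated by the prior, with a block starting at time 0. Let $T_b$ be the end of its $b$th block. Whatever parameters $\theta_i$ are used in the denominator of $L$,

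$$P\{Z^b_{0j}\,\phi(X_1,\dots,X_j)\}=Q\{\phi(X_1,\dots,X_j);\,T_b=j\}. \tag{6}$$

LEMMA 1. *Take all $\theta_i=\theta_0$. Under $Q$, $b^{-1}\log Z^b_{0T_b}$ converges almost surely and in mean to a constant $h=h(\theta_0)$. This constant is finite, positive and continuous in $\theta_0$.*

PROOF. The variables $\log Z^b_{0T_b}$ are superadditive over independent, identically distributed blocks. The first has integrable negative part, since $Q|\log g(T_1)|<\infty$ and $Q\{W(0,T_1]<x\}\le x$. By (6) and the convexity of divergence,

$$Q\log Z^b_{0T_b}\le b\,G_0\int D(\theta,\theta_0)\pi(\theta)\,d\theta .$$

The theorem of Kingman (1973) now gives convergence to a finite constant.

Choose a set $E$ whose probability $p(\theta)$ is not constant in $\theta$. Put $\chi_i=1\{X_i\in E\}-p(\theta_0)$ and $M_j=\sum_{i<j}\chi_i\chi_{i+1}$. Under $Q$, the product $\chi_i\chi_{i+1}$ has positive mean within a block and nonnegative mean across a boundary. Since $G_0>1$, the strong law gives $Q\{M_{T_b}\ge cT_b\}\to1$ for some $c>0$. Under $P$, $M_j$ is a martingale with increments bounded by 1, so $P\{M_j\ge cj\}\le e^{-c^2j/2}$. By (6),

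$$Q\{Z^b_{0T_b}\le e^{c^2b/4},\ M_{T_b}\ge cT_b\}\le e^{c^2b/4}\sum_{j\ge b}e^{-c^2j/2}\to0 .$$

Thus $h\ge c^2/4$.

Finally $Q|X_1|<\infty$, by (a) and the inequality $\varepsilon\int|x|f(x|\theta)\le D(\theta,\theta_0)+\log\int e^{\varepsilon|x|}f(x|\theta_0)$. Changing the denominator of $L$ therefore gives

$$h(\theta)=h(\theta_0)+G_0\,Q\log\{f(X_1|\theta_0)/f(X_1|\theta)\},$$

which is continuous in $\theta$. □

The constant $h$ is the relative entropy per block of the prior process with respect to sampling from $f(\cdot|\theta_0)$. Its positivity gives a bound on fractional moments.

Barry and Hartigan bounded such moments one block at a time, which is why they needed a diffuse prior. We take the blocks in groups. The idea comes from disordered pinning models, where fractional moments are used by Derrida, Giacomin, Lacoin and Toninelli (2009), and relative entropy per renewal by Cheliotis and den Hollander (2013).

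LEMMA 2. *There are $\alpha\in(0.99,1)$ with $k\alpha<-2$, a number $\lambda_0>1$ and a neighborhood $\mathcal U$ of $\theta_0$ with the following property. If $\lambda\le\lambda_0$ and $\theta_i\in\mathcal U$ on $(u,v]$, then*

$$P(\lambda^bZ^b_{uv})^\alpha\le C\lambda_0^{-b}(1+v-u)^{k\alpha}.$$

PROOF. First take all $\theta_i=\theta_0$, and fix $m$ with $Q\log Z^m_{0T_m}>0$. By (6),

$$\sum_jP(Z^m_{0j})^\alpha=Q(Z^m_{0T_m})^{\alpha-1}.$$

The sum is finite when $k\alpha<-1$, because its terms are at most $g^{*m}(j)^\alpha\le Cj^{k\alpha}$. It equals 1 at $\alpha=1$, and by monotone convergence its left derivative there is $Q\log Z^m_{0T_m}>0$. So it is less than 1 for some $\alpha$ in the required range.

Let $\kappa(j)$ be the supremum of $P(Z^m_{0j})^\alpha$ over $\theta_1,\dots,\theta_j\in\mathcal U$. Each such moment is continuous in the $\theta_i$, by Hölder's inequality, and $\kappa(j)\le Cj^{k\alpha}$. By dominated convergence, $s=\sum\kappa(j)<1$ when $\mathcal U$ is small.

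Write $b=rm+r'$ with $0\le r'<m$, and cut after every $m$th block. Independence and $(\sum x_i)^\alpha\le\sum x_i^\alpha$ bound $P(Z^b_{uv})^\alpha$ by the convolution $\kappa^{*r}*(g^{*r'})^\alpha$ at $v-u$. One of the $r+1$ lengths in this convolution is at least $(v-u)/(r+1)$. The convolution is therefore at most $C(r+1)^{1+|k|}s^{r}(1+v-u)^{k\alpha}$. Choose $\lambda_0>1$ with $\lambda_0^{2m}s<1$. □

From now on $\lambda\le\lambda_0$. For nonrandom weights $\beta(u,v,b)\ge0$ supported on the two constant stretches in (c), the lemma gives

$$P\Big(\sum\beta\,\lambda^bZ^b_{uv}\Big)^\alpha\le C\sum\beta^\alpha\lambda_0^{-b}(1+v-u)^{k\alpha}. \tag{7}$$

The next lemma locates the cutoff in $b$. The sum of the weights over all $b$ behaves like the borderline case, with tail exponent one, of the sums of products in Kesten (1973); we need only a truncation argument. Put

$$b_N=(\log N)/h,\qquad Y^b_u=\sum_{0\le j\le N^{1/4}}Z^b_{u,u+j},\qquad\text{so that }PY^b_u\le1 .$$

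LEMMA 3. *Let $N\to\infty$, and let $\theta_i\to\theta_0$ uniformly over the indices involved. Fix $\eta\in(0,1)$ and $K_0>0$.*

*(a) If $J$ is an interval with $|J|\ge cN$, then uniformly in $b\le(1-\eta)b_N$,*

$$P\Big||J|^{-1}\sum_{u\in J}Y^b_u-1\Big|\to0.$$

*(b) With the sum taken over $(1+\eta)b_N<b\le K_0\log N$ and $|u-t|\le K_0N\log N$,*

$$\sum e^{-|u-t|/5N}\,Y^b_u=o_P(N\log N).$$

PROOF. Replacing $\theta_0$ by the $\theta_i$ in the denominator changes $\log Z^b_{0T_b}$ by at most $o(1)\sum_{i\le T_b}(1+|X_i|)$. So by Lemma 1, uniformly in $b\le C\log N$ and in the starting point,

$$\log Z^b_{0T_b}=hb+o_Q(\log N). \tag{8}$$

For (a), let $m=\lceil\log^2N\rceil$. Define $\tilde Y^b_u$ by keeping only those terms of $Y^b_u$ with $j\le m$ and $Z^b_{u,u+j}\le N^{1-\eta/2}$. By (6) and (8), $P\tilde Y^b_u\to1$ uniformly. Hence the nonnegative remainder $Y^b_u-\tilde Y^b_u$ has mean tending to zero. The $\tilde Y^b_u$ are $m$-dependent in $u$, with variances at most $(m+1)N^{1-\eta/2}$. So their average over $J$ has variance $O(m^2N^{-\eta/2})$.

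For (b), Markov's inequality shows that some term $Z^b_{u,u+j}$ in the range exceeds $N^{1+\eta/2}$ with probability $O(N^{-\eta/2}\log^2N)$. After such terms are deleted, $Y^b_u$ has mean $o(1)$ uniformly, again by (6) and (8). Sum over $u$ and $b$. □

## 5. Change points away from the true one.

We first obtain rough bounds, which lose factors of $\log n$.

LEMMA 4. *There is a constant $A$ such that the following hold outside a negligible event.*

*(a) If an interval $J$ with $|J|\ge A\log n$ lies in one of the two constant stretches, and also in one block of $\rho$ with parameter $\xi$, then $|\xi-\theta_\pm|^2\le A\log n/|J|$, where $\theta_\pm$ is the true value on $J$.*

*(b) Some change point of $\rho$ lies within $O(N\log n)$ of $t$.*

*(c) At most $A\log n$ change points of $\rho$ lie in $[t-\ell_-,t+\ell_+]$.*

*Moreover, with $P$-probability $1-O(n^{-2})$, the posterior probability that (c) fails is at most $n^{-2}$.*

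PROOF. Work on the event described after (5).

(a) Let $J_0$ be the middle third of $J$. If $J$ lies in a block $B$, then $J_0$ cuts $B$ into $B_1,J_0,B_2$, each of length at least $A_0\log n$. The contribution to $W(B)$ from $\{\xi:L(\xi;J_0)\le n^{-A_1}\}$ is at most

$$n^{-A_1}\sup L(\cdot\,;B_1)\,\sup L(\cdot\,;B_2)\le n^{C-A_1}W(B_1)W(J_0)W(B_2),$$

by (4) and $\sup L(\cdot\,;J_0)\ge1$. Cutting $B$ in this way multiplies the prior weight by at least $n^{-C}$, and for fixed $J$ the map on partitions is one to one. So the posterior probability that $J$ lies in a block with $L(\xi;J_0)\le n^{-A_1}$ is at most $n^{C-A_1}$.

Take $A_1$ large and sum over the at most $n^2$ intervals $J$. When $L(\xi;J_0)>n^{-A_1}$, (2) and (3) give $|J|D(\theta_\pm,\xi)\le C\log n$. This proves (a).

(b) If one block contains $(t-j,t+j]$, then (a), applied on both sides, gives $|\Delta|^2\le4A\log n/j$. This is false when $j$ is a large multiple of $N\log n$.

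(c) Treat the two stretches separately, and condition on the first and last change points $u,v$ in a stretch. The number of blocks between them has probabilities $\lambda^bZ^b_{uv}/Z_{uv}$. If $v-u<A_0\log n$ there is nothing to prove. Otherwise $Z_{uv}\ge\lambda g(v-u)W(u,v]\ge n^{-C}$. By (7), the sum of $\lambda^bZ^b_{uv}$ over all $u,v$ and all $b>(A/3)\log n$ has $\alpha$th moment at most $Cn\lambda_0^{-(A/3)\log n}$. Take $A$ large and use Markov's inequality. □

Choose $\omega\to\infty$ so slowly that $\omega\le\log n$ and that $w_\pm=\ell_\pm/\omega$ satisfy $N\log n=o(w_\pm)$.

LEMMA 5. *The event that the window contains a change point outside $(t-w_-,t+w_+)$ is negligible.*

PROOF. By symmetry we consider the left side, and write $\ell,w,\theta$ for $\ell_-,w_-,\theta_-$. Let $x=t-\ell$, and let $z=O(N\log n)$ be the distance in Lemma 4(b). Call a block $(v,y]$ *stray* if

$$x+\ell/2\le v\le t-w/2,\qquad y\le t+z,\qquad y-v\ge\ell/\log^3n .$$

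Suppose there is a change point in $(x+\ell/2,t-w]$. By Lemma 4(b) and (c), the longest block meeting $(t-w,t-w/2]$ is then stray. So it suffices to show that stray blocks are negligible.

Let an asterisk indicate that $L$, $W$ or $S$ is computed as if every $\theta_i$ were $\theta$. For $x\le v\le t$, the ratio $L(\xi;(v,y])/L^*(\xi;(v,y])$ depends only on $y$. We claim that with probability tending to one, uniformly in $x<y\le t+z$,

$$g(y-v)W^*(v,y]=\ell^{\,k-d/2+o(1)}\qquad\text{if }x\le v\le t-w/2,\ \ y-v\ge\ell/\log^3n, \tag{9}$$

$$|\log L^*(\xi;(x,y])+(y-x)D(\theta,\xi)|\le\ell D(\theta,\xi)/100+o(\log\ell)\qquad\text{for all }\xi. \tag{10}$$

Each interval in (9) with length between $m$ and $2m$ lies in one of $O(\ell/m)$ fixed intervals of length $4m$. So (5) gives $|S(v,y]|^2/(y-v)=O_P(\log\log n)$ uniformly.

The difference $S^*-S$ vanishes unless $y>t$. In that case $y-v\ge w/2$, and

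$$|S^*-S|^2/(y-v)\le Cz^2/(Nw)=o(\log n).$$

Since $\log n=O(\log\ell)$, we have $|S^*(v,y]|^2/(y-v)=o(\log\ell)$. Then (9) follows from (2), (3) and (4). In the same way $|S^*(x,y]|^2=o(\ell\log\ell)$, and (10) follows from (2) and (3).

Also, by (7), for $x\le u\le v\le t$,

$$\sum_{u,v}Z_{uv}=O_P(\ell^{1/\alpha}),\qquad \sum_{v-u\ge\ell/4}Z_{uv}=O_P(\ell^{\,k+2/\alpha}), \tag{11}$$

and $k+2/\alpha<0$.

Fix $y\in(x+\ell/2,t+z]$. Condition on $y$ being a change point, on the last endpoint $a\le x$, and on the parameter $\xi$ of the block starting at $a$. Let $u$ be the end of that block. Up to a common factor, the case $u=y$ has weight $g(y-a)L^*(\xi;(x,y])$. The case in which $u\le v\le t$ and $(v,y]$ is a block has weight

$$g(u-a)\,L^*(\xi;(x,u])\,Z_{uv}\,\lambda g(y-v)W^*(v,y].$$

We compare the stray cases with others.

(i) Let $u\le x+\ell/4$, so that $v-u\ge\ell/4$. By (9) and (11), the total stray weight for this $u$ is at most $\ell^{-c}$ times the weight of the case $v=u$.

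(ii) Let $u>x+\ell/4$. Put $H=\ell D(\theta,\xi)$ and $\gamma=(x-a+\ell)^k$. Note that $g(j-a)$ is of order $\gamma$ for $\ell/16\le j-x\le2\ell$. By (9)–(11), the total stray weight over these $u$ is at most

$$\gamma\,\ell^{\,k-d/2+1/\alpha+o(1)}e^{-0.24H}.$$

The cases $u=v\in(x+\ell/16,x+\ell/8]$ have total weight at least

$$\gamma\,\ell^{\,k-d/2+1-o(1)}e^{-0.135H}.$$

If $H\ge\frac14\log\ell$, the ratio of these is at most $\ell^{1/\alpha-1-1/40+o(1)}\le\ell^{-c}$. If $H<\frac14\log\ell$, we compare instead with the case $u=y$. Its weight is at least $\gamma e^{-3H}\ell^{-o(1)}\ge\gamma\ell^{-3/4-o(1)}$, while the stray weight is at most $\gamma\ell^{-1}$.

Thus the posterior probability that a stray block ends at $y$ is at most $\ell^{-c}$ times the posterior probability that $y$ is a change point. By Lemma 4, the latter probabilities sum over $y$ to $O(\log n)$. □

## 6. The posterior near a weak change.

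Let $u$ and $v$ be the first and last change points of $\rho$ in the window. Let $b+1$ be the number of change points there, so that $b$ is the *surplus*.

THEOREM 1. *Assume conditions (a)–(c) of Section 2.*

*(i) Let $0<\lambda\le\lambda_0$. Outside a negligible event, the window contains a change point, $v-u\le N^{1/4}$, and $|u-t|\le CN\log N$.*

*(ii) Let $0<\lambda\le1$, and let $q(r)$ be the probability distribution proportional to $\lambda^r$ on the integers $0\le r\le(\log N)/h$. Then*

$$\sum_{r\ge0}\,\sup_s\big|\,p(u\le s,\ b=r\mid\mathbf X)-F(s)q(r)\big|\to0\qquad\text{in }P\text{-probability}.$$

*The same holds if the posterior is conditioned also on the change points outside the window, these being drawn from the posterior.*

PROOF. We condition on the endpoints outside $(t-w_-,t+w_+)$, on whether there is one inside, and on the parameters $\xi$ and $\zeta$ of the blocks entering and leaving this interval. Let $a$ and $a'$ be the nearest outside endpoints on the left and right. Call the conditioning values *regular* if there is a change point inside, no other change point lies in the window, and

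$$|\xi-\theta_-|^2\le C\log n/\ell_-,\qquad|\zeta-\theta_+|^2\le C\log n/\ell_+ .$$

By Lemmas 4 and 5, irregular values are negligible. All estimates below are uniform over regular values, so it suffices to prove the assertions conditionally. Notice that $\xi-\theta_-$ and $\zeta-\theta_+$ are $o(N^{-1/2})$.

The conditional probability of $(u,v,b)$ is proportional to $\Phi(u,v)\lambda^bZ^b_{uv}$, where

$$\Phi(u,v)=\frac{g(u-a)\,g(a'-v)}{g(t-a)\,g(a'-t)}\,\Phi_-(u)\Phi_+(v),$$

$$\Phi_-(u)=\frac{L(\xi;(t-w_-,u])}{L(\xi;(t-w_-,t])},\qquad \Phi_+(v)=\frac{L(\zeta;(v,t+w_+])}{L(\zeta;(t,t+w_+])}.$$

The ratio of values of $g$ is bounded. It tends to 1 when $u-t$ and $v-t$ are $O(N)$.

*An upper bound for $\Phi$.* Apply (5) to intervals of lengths $2^rN$. With probability as near 1 as we please when $M$ is large, for all $j$ in range,

$$|S(t,t+j]|,\ |S(t-j,t]|\le M\{(N+j)\log(3+j/N)\}^{1/2}.$$

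We work on this event, and allow constants to depend on $M$.

For $u=t+j\ge t$, we have $D(\theta_+,\xi)=(1+o(1))/2N$, so (2) gives

$$\log\Phi_-(u)\le C-j/4N .$$

For $u=t-j<t$, put $\varepsilon^2=\log n/\ell_-=o(1/N)$. Then (2) gives, for any fixed $\gamma>0$,

$$\log\Phi_-(u)\le\gamma\log(3+j/N)+C\varepsilon^2(N+j).$$

Write $j=j_1+j_2$, with $j_1=(t-v)_+$ and $j_2\le\min(v-u,w_-)$. We have $\varepsilon^2j_1=o(j_1/N)$. Also $\varepsilon^2j_2\le1$ unless $j_2>\ell_-/\log n$, and in that case $\varepsilon^2j_2\le(\log n)/\omega=o(\log j_2)$.

The same bounds hold for $\Phi_+$ with directions reversed. Multiplying, and writing $d_{uv}$ for the distance from $t$ to $[u,v]$,

$$\Phi(u,v)\le\begin{cases}Ce^{-|u-t|/5N},&v-u\le N,\\[2pt] C(v-u)^{3\gamma}e^{-d_{uv}/5N},&v-u>N.\end{cases} \tag{12}$$

Fix $\gamma$ so that $(k+3\gamma)\alpha<-2$. The first calculation also gives $\Lambda(u)\le Ce^{-|u-t|/5N}$.

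*The local form of $\Phi$.* Fix $R$. By (2), and the tightness implied by (1),

$$\Phi(u,v)=\Lambda(u)(1+o_P(1))\qquad\text{uniformly for }|u-t|\le RN,\ \ 0\le v-u\le N^{1/4}. \tag{13}$$

In particular the terms with $b=0$ have total weight at least of order $N$ in probability.

*Proof of (i).* For fixed $j=v-u$, the sum of $e^{-\alpha d_{uv}/5N}$ over $u$ is at most $C(N+j)$. So by (7) and (12), the total weight of the terms with $v-u>N^{1/4}$ is bounded by a variable with $\alpha$th moment at most

$$C\sum_{j>N^{1/4}}(N+j)\,j^{(k+3\gamma)\alpha}\le CN^{3/4}.$$

This weight is therefore $o_P(N)$. Among the other terms, those with $b>K_0\log N$ or $|u-t|>K_0N\log N$ give an $\alpha$th moment at most

$$CN\big(\lambda_0^{-K_0\log N}+N^{-\alpha K_0/5}\big),$$

which is bounded for large $K_0$. We discard all these terms, of total weight $o_P(N)$. This proves (i).

*Proof of (ii).* Let $\Gamma=\sum_{b\le b_N}\lambda^b$, and put

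$$V(u,b)=\lambda^b\sum_v\Phi(u,v)Z^b_{uv},\qquad V_0(u,b)=\lambda^b\Lambda(u)1\{b\le b_N\}.$$

The total of $V_0$ is at least of order $N\Gamma$ in probability, and $V_0$ normalizes to the claimed limit. So it suffices to show that

$$\sum_b\sup_s\Big|\sum_{u\le s}\{V(u,b)-V_0(u,b)\}\Big|=o_P(N\Gamma). \tag{14}$$

For the terms that remain, (12) gives $V(u,b)\le Ce^{-|u-t|/5N}\lambda^bY^b_u$. Fix $\eta$ and $R$, and recall that $PY^b_u\le1$.

The terms with $b>(1+\eta)b_N$ have weight $o_P(N\Gamma)$. This follows from Lemma 3(b) if $\lambda=1$, and by taking expectations if $\lambda<1$. The terms with $(1-\eta)b_N<b\le(1+\eta)b_N$ are bounded by a variable of mean at most $C\eta N\Gamma$. The terms with $b\le(1-\eta)b_N$ and $|u-t|>RN$ are bounded by a variable of mean at most $Ce^{-R/5}N\Gamma$. The same bounds hold for $V_0$.

For $b\le(1-\eta)b_N$ and $|u-t|\le RN$, (13) gives $V(u,b)=\lambda^b\Lambda(u)Y^b_u(1+o_P(1))$ uniformly. Divide this range of $u$ into intervals $J$ of length $\delta N$. By Lemma 3(a),

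$$\sum_J\sum_{b\le(1-\eta)b_N}\lambda^b\Big|\sum_{u\in J}(Y^b_u-1)\Big|=o_P(N\Gamma).$$

By (1), the largest oscillation of $\Lambda$ over an interval $J$ is small in probability when $\delta$ is small. For each $b$, the one interval cut by $s$ contributes at most $C\lambda^b\max_J\sum_{u\in J}(Y^b_u+1)$. These contributions sum to at most $C\delta N\Gamma+o_P(N\Gamma)$.

Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$ and $R\to\infty$, and finally $M\to\infty$. This gives (14). □

## 7. Cohesions that sum to more than one.

Part (i) of the theorem continues to hold a little beyond $\lambda=1$. The approximation by the ideal posterior does not.

THEOREM 2. *Assume (a) and (b) of Section 2, and let $1<\lambda\le\lambda_0$. Suppose there is a single change, at $t=\lfloor n/2\rfloor$, with $\theta_-=\theta_0$ and $N=\sqrt n$. Then $\sup_s|p(u\le s\mid\mathbf X)-F(s)|$ does not tend to zero in probability.*

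PROOF. Suppose that it does. Fix $\delta>0$, and put $j=\lfloor\delta N\rfloor$, $J=(t-2j,t-j]$ and $J'=(t-j,t]$. Define

$$\Sigma(J)=\sum_{u\le v,\ u,v\in J}Z_{uv}.$$

The variables $\Sigma(J)$ and $\Sigma(J')$ are independent and at least $j$. They have a common distribution that depends only on $j$.

As in the proof of Theorem 1(i), terms with $v-u>N^{1/4}$ contribute $o_P(N)$, with or without the factor $\Phi$. By (7), the sum of $Z_{uv}$ over pairs on opposite sides of a given point is $O_P(1)$, because $\sum_i i^{1+k\alpha}<\infty$.

Let $\Omega$ be the maximum of $|\log\Lambda|$ on $J\cup J'$. By (13), for every regular conditioning, the log odds of $u\in J$ against $u\in J'$ are within $2\Omega+o_P(1)$ of $\log\{\Sigma(J)/\Sigma(J')\}$. Under our supposition, both events have posterior probability bounded away from zero in probability, so the irregular values may be ignored. The supposition also makes the unconditional log odds at most $2\Omega+o_P(1)$ in absolute value. Hence

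$$|\log\{\Sigma(J)/\Sigma(J')\}|\le4\Omega+o_P(1).$$

As $n$ increases, $j$ runs through all large integers. By (1), $\Omega$ is small in probability when $\delta$ is small. Since the distribution of the ratio depends only on $j$, we conclude that $\Sigma(J)/\Sigma(J')\to1$ in probability as $j\to\infty$.

By independence, $\Sigma(J)/m_j\to1$, where $m_j$ is a median of $\Sigma(J)$. Now $\Sigma(J\cup J')=\Sigma(J)+\Sigma(J')+O_P(1)$, so $m_{2j}/m_j\to2$. Thus $m_j=j^{1+o(1)}$ along the powers of 2.

On the other hand, apply Lemma 3(a) to the first half of $J$, with $j$ in place of $N$ and $b=\lfloor(\log j)/2h\rfloor$. It shows that $\Sigma(J)\ge\lambda^bj/4$ with probability tending to one. So $m_j\ge cj^{1+(\log\lambda)/2h}$, a contradiction. □

## 8. Intervals and the number of change points.

The posterior probability that $u=j$ is a sum of posterior probabilities of blocks ending at $j$. Quantiles of $u$ are therefore available from the usual $O(n^2)$ recursions.

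COROLLARY 1. *Assume (a)–(c), with $\lambda\le1$. Let $\hat u_\beta$ be the posterior $\beta$-quantile of $u$. For $0<\beta<\beta'<1$,*

$$P\{\hat u_\beta\le t\le\hat u_{\beta'}\}\to\beta'-\beta .$$

*Also $(\hat u_\beta-t)/N$ converges in distribution to the $\beta$-quantile of the density proportional to $e^{\mathcal B(s)-|s|/2}$.*

PROOF. By (1) and the exponential bound on $\Lambda$, the process $F(t+sN)$ converges in distribution to the distribution function of this density. That function is continuous and strictly increasing, so Theorem 1 gives the second assertion.

Dufresne (1990) shows that $\int_0^\infty e^{\mathcal B(s)-s/2}\,ds$ is distributed as $2/E$, with $E$ standard exponential. So $F(t)$ and $F(t-1)$ converge jointly to $E_1/(E_1+E_2)$, where $E_1,E_2$ are independent exponentials. This ratio is uniform, which gives the first assertion. □

The window need not be known exactly. The theorem places all of its change points within $O_P(N)$ of $t$. Hence any data-dependent subinterval that contains $t$, with ends whose distances from $t$ divided by $N$ tend to infinity in probability, gives the same limits.

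Now suppose the true parameter is a step function with change points $t_1<\dots<t_K$, where $K$ may depend on $n$. Let the $j$th window run between the midpoints of the two true blocks adjacent to $t_j$, and let $b_j$ be its surplus. Write $\Delta_j$ for the jump, $N_j=1/(\Delta_j'\psi''(\theta_{t_j})\Delta_j)$ and $h_j=h(\theta_{t_j})$.

COROLLARY 2. *Assume (a) and (b), with $\lambda=1$. Let the true parameters lie in a fixed compact set, with $\max|\Delta_j|\to0$. Let every true block have length at least $n^c$, and let the blocks adjacent to $t_j$ have lengths whose ratios to $N_j\log n$ tend to infinity, uniformly in $j$.*

*(i) The coverage statement of Corollary 1 holds uniformly in $j$.*

*(ii) For fixed $K$, the posterior distribution of $(h_jb_j/\log N_j)_{j\le K}$ converges weakly, in probability, to that of $K$ independent uniforms on $(0,1)$.*

*(iii) If $K\to\infty$ and every $N_j\ge n^c$, then in posterior probability*

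$$\sum_jb_j\Big/\sum_j\frac{\log N_j}{2h_j}\to1 .$$

PROOF. Any sequence of indices $j$ has a subsequence along which $\theta_{t_j}$ converges, and $h$ is continuous. So Theorem 1 and Corollary 1 hold uniformly in $j$, which gives (i). The conditional form of Theorem 1 makes the surpluses in any fixed number of windows asymptotically independent, which gives (ii).

For (iii), the constants in Lemma 4 are uniform by compactness. Its last assertion then gives $b_j\le A\log n$ for all $j$ simultaneously, outside a negligible event. Truncated at that bound, the variables $h_jb_j/\log N_j$ are uniformly bounded. Under the joint distribution of $\mathbf X$ and $\rho$, their means tend to $1/2$ and their covariances to 0, uniformly. The weights $(\log N_j)/h_j$ are all of the same order, so Chebyshev's inequality applies. □

For weak changes, then, Barry and Hartigan's expectations about location are correct: neither a bound on the number of changes nor a diffuse prior is needed. Their proposed remedy for overestimation does not work. With any fixed $g$ of tail power below $-2$, including one that forbids short blocks, the posterior probability of no surplus at a weak change tends to zero when $\lambda=1$. Changing $g$ or $\pi$ alters the limit only through $h$. Miller and Harrison (2014) found a related inconsistency for the number of clusters in mixture models.

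What does reduce the surplus is giving up stationarity. For $\lambda<1$, Theorem 1 gives $p(b=r\mid\mathbf X)\to(1-\lambda)\lambda^r$, whatever the family, $\pi$ and $g$, and the intervals remain calibrated. With the stationary prior, one should count clusters of change points.

These results concern changes that tend to zero, and we have not bounded the speed of convergence, which may be slow for a limit governed by $\log N$. We have not treated a variance that is common to all blocks and estimated from the data. Nor have we identified the limit when $\lambda>1$.

## REFERENCES

ADAMS, R. P. and MACKAY, D. J. C. (2007). Bayesian online changepoint detection. arXiv:0710.3742.

BAI, J. and PERRON, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* **66** 47–78.

BARRY, D. and HARTIGAN, J. A. (1992). Product partition models for change point problems. *Ann. Statist.* **20** 260–279.

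BERLIND, D., CAPPELLO, L. and MADRID PADILLA, O. H. (2025). A Bayesian framework for change-point detection with uncertainty quantification. arXiv:2507.01558.

BROWN, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS, Hayward, CA.

CHELIOTIS, D. and DEN HOLLANDER, F. (2013). Variational characterization of the critical curve for pinning of random polymers. *Ann. Probab.* **41** 1767–1805.

DERRIDA, B., GIACOMIN, G., LACOIN, H. and TONINELLI, F. L. (2009). Fractional moment bounds and disorder relevance for pinning models. *Comm. Math. Phys.* **287** 867–887.

DUFRESNE, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* **1990** 39–79.

FEARNHEAD, P. (2006). Exact and efficient Bayesian inference for multiple changepoint problems. *Statist. Comput.* **16** 203–213.

GRØNNEBERG, S., HERMANSEN, G. and HJORT, N. L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.

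GUHA, N. and DATTA, J. (2021). On posterior consistency of Bayesian changepoint models. arXiv:2102.12938.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

KESTEN, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

KINGMAN, J. F. C. (1973). Subadditive ergodic theory. *Ann. Probab.* **1** 883–909.

LIAN, H. (2010). Posterior convergence and model estimation in Bayesian change-point problems. *Electron. J. Statist.* **4** 239–253.

MARTIN, R. and SHEN, W. (2017). Asymptotically optimal empirical Bayes inference in a piecewise constant sequence model. arXiv:1712.03848.

MILLER, J. W. and HARRISON, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333–3370.

SIEGMUND, D. (1988). Confidence sets in change-point problems. *Internat. Statist. Rev.* **56** 31–48.

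VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

YAO, Y. C. (1984). Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches. *Ann. Statist.* **12** 1434–1447.

YAO, Y. C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.* **15** 1321–1328.
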